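# Distributed Gradient Estimation in Adaptive Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 Markov Chains and Average Reward

Let $x(k)=(w(k),a(k))$, $k=0,1,\ldots$, be the state and action of a controlled system, with values in a finite set $\mathbb X=\mathbb W\times\mathbb A$. The process is Markov with respect to a filtration $(\mathcal F_k)$, and its initial distribution is arbitrary. Its transition matrix $P_\theta$ depends on a parameter vector $\theta$.

**Assumption 1.1.** *For each $\theta$, the chain $(x(k))$ has a single recurrent class, and this class is aperiodic.*

We will write distributions as row vectors and functions on $\mathbb X$ as column vectors. If $\eta_\theta$ is the stationary distribution and $r$ is the reward function, the average reward is $\lambda(\theta)=\eta_\theta r$.

Moallemi and Van Roy [4] proposed an estimator of $\nabla_\theta\lambda(\theta)$ for networks in which each component learns the rewards of the others gradually. Their main theorem [5, Theorem 5.1] says that the mean of this estimator has a long run limit, and that the limit approaches the gradient as two discount factors tend to one in turn. Their proof, the only one we know of, uses seven lemmas to establish the limit and compare it with that of a centralized estimator. We will obtain both conclusions, and an explicit error bound, from one linear recursion and one identity. Our hypotheses are those used in [5], with one of them relaxed. In particular, ergodicity is stated there for $w(k)$ but is applied to the pair $(w(k),a(k))$, as in Assumption 1.1.

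Throughout, $\theta$ is fixed, $P=P_\theta$ and $\eta=\eta_\theta$. The norm $\|\cdot\|$ is the largest absolute row sum. It is submultiplicative, and it equals the $\ell^1$ norm on row vectors and the maximum norm on column vectors. Set
$$D_t=P^t-\mathbf 1\eta .$$
The only result on Markov chains that we take for granted is the basic convergence theorem: under Assumption 1.1, $\eta$ is unique and $\|D_t\|$ tends to zero geometrically.

Let $\partial$ denote differentiation in one scalar coordinate of $\theta$. The next formula goes back to Schweitzer [6]; see also [2, Section 3]. We include the usual proof.

**Lemma 1.1.** *If $P_\theta$ is differentiable in $\theta$, then so is $\eta_\theta$, and*
$$\partial\eta=\sum_{t=0}^\infty \eta\,(\partial P)\,D_t .$$

*Proof.* Let $Z=\sum_{t\ge0}D_t$. By telescoping, $(I-P)Z=I-\mathbf 1\eta$. For any $\theta'$, stationarity gives $(\eta_{\theta'}-\eta)(I-P)=\eta_{\theta'}(P_{\theta'}-P)$. Multiplying on the right by $Z$ and using $(\eta_{\theta'}-\eta)\mathbf 1=0$, we get
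$$\eta_{\theta'}-\eta=\eta_{\theta'}(P_{\theta'}-P)Z .$$
Hence $\eta_{\theta'}\to\eta$ as $\theta'\to\theta$, and so the right side is $\eta(P_{\theta'}-P)Z+o(\|\theta'-\theta\|)$. □

## 2 Network Model

There are $n$ components, so that $a=(a_1,\ldots,a_n)$ and $\theta=(\theta_1,\ldots,\theta_n)$, each $\theta_i$ being a vector. The state moves according to a kernel $p$. When the new state $w$ lies in a given set $\mathbb W_i$, component $i$ draws a new action from $\pi^i_{\theta_i}(\cdot|w)$. Otherwise it keeps its old action. Thus, for $x'=(w',a')$ and $x=(w,a)$,
$$P_\theta(x',x)=p(x',w)\prod_{i:\,w\in\mathbb W_i}\pi^i_{\theta_i}(a_i|w)\prod_{i:\,w\notin\mathbb W_i}\mathbf 1_{\{a_i=a_i'\}} . \tag{2.1}$$
The reward is $r=\frac1n\sum_j r_j$, where $r_j$ is the reward function of component $j$. Write $r_j(k)=r_j(x(k))$, $r(k)=r(x(k))$ and $R=\max_j\|r_j\|$.

**Assumption 2.1.** *The policies are continuously differentiable in their parameters, and for $w\in\mathbb W_i$,*
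$$\nabla_{\theta_i}\pi^i_{\theta_i}(a_i|w)=\pi^i_{\theta_i}(a_i|w)\,L_i(w,a_i,\theta),\qquad \|L_i(w,a_i,\theta)\|\le L<\infty .$$

Define the score $\psi_i(x)$ to be $L_i(w,a_i,\theta)$ if $w\in\mathbb W_i$, and zero otherwise. Differentiating (2.1) gives
$$\nabla_{\theta_i}P_\theta(x',x)=P(x',x)\,\psi_i(x). \tag{2.2}$$
The rows of $P_\theta$ sum to one, so the sum of (2.2) over $x$ is zero. That is,
$$\mathrm E\left[\psi_i(x(k+1))\mid\mathcal F_k\right]=0. \tag{2.3}$$

## 3 Eligibility Vectors

For $\beta\in(0,1)$, component $i$ keeps the eligibility vector
$$z_i^\beta(k)=\sum_{s=0}^k\beta^{k-s}\psi_i(x(s)).$$
Fix $i$ and one coordinate of $\theta_i$. Let $\partial$ refer to this coordinate, and let $z(k)$ and $\psi$ be the corresponding entries of $z_i^\beta(k)$ and $\psi_i$. Define the row vectors
$$\mu_k(x)=\Pr\{x(k)=x\},\qquad y_k(x)=\mathrm E\left[z(k)\mathbf 1_{\{x(k)=x\}}\right],$$
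so that $\mathrm E[z(k)f(x(k))]=y_kf$ for every function $f$.

Although $z(k)$ can be of order $1/(1-\beta)$, the vector $y_k$ is bounded uniformly in $\beta$. This will spare us the undiscounted eligibility vectors of [5]. The limit of $y_kr$ is the approximate gradient of Baxter and Bartlett [2], whose bias is known to be of order $1-\beta$ [1, 2].

**Lemma 3.1.** *Let $M=L+L\sum_{t\ge0}(1+t)\|D_t\|$. For every $\beta\in(0,1)$, the sequence $y_k$ has a limit $y_\infty$, and*
$$\sup_k\|y_k\|\le M,\qquad \|y_\infty-\partial\eta\|\le M(1-\beta).$$

*Proof.* Since $z(k+1)=\beta z(k)+\psi(x(k+1))$, the Markov property and (2.2) give
$$y_{k+1}=\beta y_kP+\mu_k\,\partial P .$$
Because $(\partial P)\mathbf 1=0$, we have $(\partial P)P^t=(\partial P)D_t$. Iterating the recursion therefore yields
$$y_k=\beta^ky_0P^k+\sum_{t=0}^{k-1}\beta^t\mu_{k-1-t}(\partial P)D_t .$$
Both $\|y_0\|$ and $\|\partial P\|$ are at most $L$, which proves the first bound. Since $\mu_k\to\eta$, dominated convergence gives
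$$y_k\to y_\infty=\sum_{t=0}^\infty\beta^t\eta(\partial P)D_t .$$
The second bound follows from Lemma 1.1 and the inequality $1-\beta^t\le t(1-\beta)$. □

## 4 Distributed Gradient Estimation

Let the random weight $d_{ij}^\alpha(\ell,k)$ be the share of $r_j(\ell)$ that reaches component $i$ at time $k\ge\ell$, where $\alpha\in(0,1)$ is a second discount factor. The estimator of [4, 5] is
$$\chi_i(k)=z_i^\beta(k)\,\frac1n\sum_{j=1}^n\sum_{\ell=0}^k d_{ij}^\alpha(\ell,k)\,r_j(\ell). \tag{4.1}$$

**Assumption 4.1.** *There are constants $\bar c<\infty$ and $\gamma\in(0,1)$ such that, for all $i$, $j$, $\ell$ and $\alpha$:*

1. *The process $(d_{ij}^\alpha(\ell,k))_{k\ge\ell}$ is adapted to $(\mathcal F_k)$.*
2. *For every $m\ge0$,*
$$\mathrm E\left[\,\left|\frac{d_{ij}^\alpha(\ell,\ell+m)}{(1-\alpha)\alpha^m}-1\right|\ \middle|\ \mathcal F_\ell\right]\le\bar c\,\gamma^m .$$
3. *Given $\mathcal F_\ell$, the law of $\big(d_{ij}^\alpha(\ell,\ell+m),\,x(\ell+m)\big)_{m\ge0}$ is a function of $x(\ell)$ alone, the same function for every $\ell$.*

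In [5], the absolute value in condition 2 is bounded almost surely by $c_\ell\gamma^m$, where $\mathrm E[c_\ell|\mathcal F_\ell]\le\bar c$. Our condition follows on taking expectations. The constants are independent of $\alpha$ there as well, as in the derivation of [5, (4.2)].

Condition 3 makes explicit that the weights are taken jointly with the trajectory. This is how the condition is used in the proof of [5, Lemma 5.7]. Remark 5.2 shows that if it is imposed on the weights alone, the long run mean need not exist, although our error bound still holds.

## 5 Relation to the True Gradient

We will now prove the theorem of Moallemi and Van Roy, together with the sharper statement (5.1). The proof splits the eligibility vector at the time a reward is earned, and splits the weight into a geometric part and an error. Each of these steps occurs in [5], in Lemmas 5.6–5.7 and Lemma 5.4 respectively. Here we make them together, for a single delay, before any summation.

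**Theorem 5.1.** *Fix $\theta$, and let Assumptions 1.1, 2.1 and 4.1 hold. For every $i$ and all $\alpha,\beta\in(0,1)$, the limits*
$$\nabla_{\theta_i}^{\alpha\beta}\lambda(\theta)=\lim_{K\to\infty}\frac1K\,\mathrm E\left[\sum_{k=0}^{K-1}\chi_i(k)\right]=\lim_{k\to\infty}\mathrm E[\chi_i(k)]$$
*exist, and*
$$\left\|\nabla_{\theta_i}^{\alpha\beta}\lambda(\theta)-\frac{1-\alpha}{1-\alpha\beta}\,\nabla_{\theta_i}\lambda(\theta)\right\|\le C(1-\alpha), \tag{5.1}$$
*where $C=RM+R\bar c\sum_{m\ge0}(M+mL)\gamma^m$ is finite and independent of $\alpha$ and $\beta$. In particular,*
$$\limsup_{\alpha\uparrow1}\,\limsup_{\beta\uparrow1}\left\|\nabla_{\theta_i}^{\alpha\beta}\lambda(\theta)-\nabla_{\theta_i}\lambda(\theta)\right\|=0. \tag{5.2}$$

*Proof.* It is enough to treat one entry $\chi(k)$ of $\chi_i(k)$, in the notation of Section 3. Define the error in a reward received with delay $m$ by
$$e(\ell,m)=\frac1n\sum_{j=1}^n\left(\frac{d_{ij}^\alpha(\ell,\ell+m)}{(1-\alpha)\alpha^m}-1\right)r_j(\ell).$$
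By Assumption 4.1(2), $\mathrm E\big[|e(\ell,m)|\,\big|\,\mathcal F_\ell\big]\le R\bar c\gamma^m$. Grouping the terms of (4.1) by delay gives
$$\mathrm E[\chi(k)]=(1-\alpha)\sum_{m=0}^k\alpha^m\,T(k-m,m),\qquad T(\ell,m)=\mathrm E\big[z(\ell+m)\big(r(\ell)+e(\ell,m)\big)\big]. \tag{5.3}$$

Write $z(\ell+m)=\beta^mz(\ell)+v(\ell,m)$, where
$$v(\ell,m)=\sum_{s=1}^m\beta^{m-s}\psi(x(\ell+s)).$$
Then $|v(\ell,m)|\le mL$, and $\mathrm E[v(\ell,m)\,r(\ell)]=0$ by (2.3). By Assumption 4.1(3), there are functions $f_m$ and $h_m$, independent of $\ell$, such that
$$\mathrm E[e(\ell,m)\mid\mathcal F_\ell]=f_m(x(\ell)),\qquad \mathrm E[v(\ell,m)e(\ell,m)\mid\mathcal F_\ell]=h_m(x(\ell)).$$
Setting them to zero at states that are never visited, we have $\|f_m\|\le R\bar c\gamma^m$ and $\|h_m\|\le mLR\bar c\gamma^m$. Expanding the product in $T(\ell,m)$ now gives the identity
$$T(\ell,m)=\beta^my_\ell r+b(\ell,m),\qquad b(\ell,m)=\beta^my_\ell f_m+\mu_\ell h_m . \tag{5.4}$$

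By Lemma 3.1,
$$|b(\ell,m)|\le R\bar c\,(M+mL)\gamma^m. \tag{5.5}$$
Since $y_\ell$ and $\mu_\ell$ converge, $b(\ell,m)$ has a limit $b(m)$ as $\ell\to\infty$. Also $|T(\ell,m)|\le C$, so dominated convergence in (5.3) yields
$$\lim_{k\to\infty}\mathrm E[\chi(k)]=\frac{1-\alpha}{1-\alpha\beta}\,y_\infty r+(1-\alpha)\sum_{m=0}^\infty\alpha^mb(m).$$
The time averages have the same limit.

By (5.5), the last term is at most $(C-RM)(1-\alpha)$ in absolute value. By Lemma 3.1, replacing $y_\infty r$ with $(\partial\eta)r=\partial\lambda$ changes the first term by at most
$$\frac{1-\alpha}{1-\alpha\beta}\,RM(1-\beta)\le RM(1-\alpha).$$
This proves (5.1). Letting $\beta\uparrow1$ and then $\alpha\uparrow1$ gives (5.2). □

**Remark 5.1.** The bound (5.1) also describes joint limits. Suppose that $\nabla_{\theta_i}\lambda(\theta)\ne0$, and let $\beta$ vary with $\alpha$ as $\alpha\uparrow1$. Since
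$$\frac{1-\alpha\beta}{1-\alpha}=1+\alpha\,\frac{1-\beta}{1-\alpha},$$
the bias tends to zero if and only if $(1-\beta)/(1-\alpha)\to0$. For example, with $\beta=\alpha$ the long run mean tends to half of the gradient.

**Remark 5.2.** Suppose that Assumption 4.1(3) is imposed only on the law of the weights. The function $f_m$ is still defined, and (5.4) and (5.5) hold with $\mathrm E[v(\ell,m)e(\ell,m)]$ in place of $\mu_\ell h_m$. Hence every limit point of $\mathrm E[\chi_i(k)]$, or of its time averages, satisfies (5.1).

However, the limit may then fail to exist. Take one component, one state $w\in\mathbb W_1$, reward $r\equiv1$, and actions $a=\pm1$ drawn with probabilities proportional to $e^{\theta a}$. At $\theta=0$ the actions are independent fair signs, and $\psi(x)=a$. For deterministic signs $\sigma_\ell$, let
$$d^\alpha(\ell,\ell+m)=(1-\alpha)\alpha^m\left(1+\sigma_\ell\,a(\ell+1)\mathbf 1_{\{m=1\}}\right).$$
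These weights are adapted and satisfy the almost sure bound of [5]. Their law given $\mathcal F_\ell$ depends on neither $\ell$ nor the past. Yet $\mathrm E[\chi(k)]=\alpha(1-\alpha)\sigma_{k-1}$ for $k\ge1$, and the signs can be chosen so that their averages do not converge.

## 6 Pairwise Averaging Protocol

Theorem 5.1 does not depend on this section, in which we check that it applies to the protocol of [4, 5].

Each state $w$ specifies a finite, possibly empty, list of edges between components. The endpoints of each edge in turn replace their two values by their average. Let $Q(w)$ be the resulting $n\times n$ matrix. With $\vec r(k)=(r_1(k),\ldots,r_n(k))^\top$, the components compute
$$Y(0)=\vec r(0),\qquad Y(k)=\vec r(k)+\alpha Q(w(k))Y(k-1).$$
The estimator $(1-\alpha)z_i^\beta(k)Y_i(k)$ then has the form (4.1), with
$$d_{ij}^\alpha(\ell,\ell+m)=n(1-\alpha)\alpha^m\,\Phi(\ell,m)_{ij},\qquad \Phi(\ell,m)=Q(w(\ell+m))\cdots Q(w(\ell+1)), \tag{6.1}$$
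where $\Phi(\ell,0)=I$.

**Assumption 6.1.** *The edges used in recurrent states form a connected graph on all $n$ components.*

The strict contraction in the next proof is the one used in [5, Lemma 6.1]. We iterate it in expectation, as is customary for randomized gossip [3]. This replaces the renewal and Chernoff estimates of [5].

**Lemma 6.1.** *Under Assumptions 1.1 and 6.1, the weights (6.1) satisfy Assumption 4.1.*

*Proof.* Conditions 1 and 3 hold because $\Phi(\ell,m)$ is a fixed function of $x(\ell+1),\ldots,x(\ell+m)$.

Let $J$ be the matrix with all entries $1/n$, and let $\nu(\ell,m)$ be the Euclidean operator norm of $\Phi(\ell,m)-J$. A pairwise average is an orthogonal projection that fixes constant vectors. Hence $\Phi J=J\Phi=J$, and
$$\nu(\ell,m)\le1,\qquad \nu(\ell,m+m')\le\nu(\ell,m)\,\nu(\ell+m,m').$$
An orthogonal projection shortens every vector that it does not fix. So if $\Phi(\ell,m)$ preserves the length of a vector, each pairwise average in the product fixes that vector. When the edges in the product form a connected graph on all components, such a vector is constant, and therefore $\nu(\ell,m)<1$.

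Since $\mathbb X$ is finite and has one recurrent class, there is a $\tau\ge1$ such that, from any state, the next $\tau$ steps visit every recurrent state with positive probability. Thus $\mathrm E[\nu(\ell,\tau)|\mathcal F_\ell]\le\rho$ for some constant $\rho\in(0,1)$. Conditioning on successive blocks of length $\tau$ gives
$$\mathrm E[\nu(\ell,m)\mid\mathcal F_\ell]\le\rho^{\lfloor m/\tau\rfloor}.$$
Finally, $|n\Phi(\ell,m)_{ij}-1|\le n\,\nu(\ell,m)$, so condition 2 holds with $\gamma=\rho^{1/\tau}$ and $\bar c=n/\rho$. □
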